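\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\fz}{f_{\vz,\lambda}}

\title{A Short Learning Analysis of $\ell_0$-Regularized Regression\\ with Locally Adaptive Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

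\begin{abstract}
Gaussian kernels with trainable local bandwidths can fit data with few centers. He, He, Shi, Huang and Suykens (2024) explain their generalization through a learning rate and a sparsity bound for an $\ell_0$-regularized model. This paper derives both bounds from one oracle inequality, without $\ell_q$-regularized estimators, Rademacher chaos or iteration, and improves the exponent of the sparsity bound. The proof counts sign patterns of Taylor polynomials, so that the penalty absorbs the sample error. It gives the complete statement, with unrestricted coefficients, whenever the input distribution is not singular with respect to Lebesgue measure. For singular distributions it gives the statement for estimators whose kernel components have total norm at most $\exp(e^{\sqrt N})$, where $N$ is the sample size. We do not remove this last restriction. The original proof uses a much stronger norm bound at the corresponding step, which is not valid in general.
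\end{abstract}

\section{Introduction}

A kernel machine with one fixed bandwidth works at the same scale everywhere. Locally-Adaptive-Bandwidth (LAB) RBF kernels remove this limitation by giving each center its own trainable bandwidth. To analyze them, \citet{he2024} study least squares over sums of Gaussians, penalized by $\lambda$ times the number of terms. Their main theorem states that the error decays at a rate arbitrarily close to $N^{-\beta/4}$, where $\beta$ is an approximation exponent, and it bounds the number of selected terms.

Their argument compares the estimator with $\ell_q$- and $\ell_1$-regularized estimators and imports the theory of both. It estimates the sample error by Rademacher chaos complexity, and then improves the sparsity bound by iteration. In this paper we give a direct proof; see Theorem~\ref{thm:main} and Corollary~\ref{cor:source}. It has three ingredients.
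\begin{enumerate}
\item An orthogonal projection produces a good competitor with $O(\log^d N)$ centers.
\item A sign pattern count bounds the sample error of $k$ Gaussians by $O(k/\sqrt N)$, even if their coefficients are doubly exponential in $\sqrt N$.
\item For a non-singular input distribution, the mean value theorem shows that the estimator always lies in the class covered by this count.
\end{enumerate}
The key point is that the prescribed $\lambda$ is of larger order than $N^{-1/2}$. The sample error can therefore be subtracted from the penalty, which gives accuracy and sparsity together.

\textbf{Scope.} The theorem of \citet{he2024} assumes that the regression function lies in a Sobolev space. A singular input distribution is carried by a Lebesgue null set, off which the regression function may be set to zero, so for such a distribution this hypothesis says nothing. We prove the theorem for every non-singular distribution, hence whenever the hypothesis has content. Read literally, however, the theorem also admits singular distributions. For these we fall short in one situation: estimators whose components have total norm above $\exp(e^{\sqrt N})$ are not covered. As Section~\ref{sec:related} explains, the original argument does not settle that situation either.

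Section~\ref{sec:model} fixes the model, and Section~\ref{sec:analysis} contains the main result and its proof. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{The $\ell_0$-related Model for LAB RBF Kernels}\label{sec:model}

Let $\cX\subset\R^d$ be compact, and let $\vz=\{(x_i,y_i)\}_{i=1}^N$ be drawn independently from a Borel probability distribution $\rho$ on $\cX\times\R$. We write $\rho_X$ for the input marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbb E[y\mid x]$. The empirical error and the projection operator are
\[
\cE_\vz(f)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2,
\qquad
\pi_M(f)=\max\{-M,\min\{f,M\}\}.
\]

Let $\Omega\subset\R_+^d$ be a bounded set of bandwidths. For $\sigma\in\Omega$, let $\cH_\sigma$ be the reproducing kernel Hilbert space (RKHS) of
\[
\cK_\sigma(x,t)=\exp\{-\|\sigma\odot(x-t)\|^2\},
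\]
where $\odot$ is the coordinatewise product. After a change of parameter, this includes the scalar bandwidths in Section~4 of \citet{he2024}. Those range over a bounded interval, since the supremum $\kappa$ of the $C^\infty$ norms of the kernels is assumed finite there.

Given an integer $N_{sv}\ge1$, which may depend on $N$, an \emph{admissible expansion} is
\[
f=\sum_{\sigma\in\Theta}f_\sigma,\qquad
f_\sigma=\sum_{i=1}^N\alpha_{\sigma,i}\cK_\sigma(\cdot,x_i),\qquad
\Theta\subset\Omega,\quad|\Theta|\le N_{sv},\quad\alpha_{\sigma,i}\in\R .
\]
Let $\cR_0(f)$ be its number of nonzero coefficients. The model is
\begin{equation}\label{eq:model}
\min_{f\text{ admissible}}\ \cE_\vz(f)+\lambda\cR_0(f).
\end{equation}
\citet{he2024} define $\cR_0$ of a function through its shortest expansion, which leads to the same problem. To avoid assuming that the minimum is attained, we let $\fz$ be any admissible expansion whose objective is within $\lambda$ of the infimum. Every exact minimizer is included.

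\section{Approximation Analysis}\label{sec:analysis}

Throughout, $C$ denotes a positive constant that may change from line to line. It never depends on $N$, $N_{sv}$, $\delta$ or the number $k$ of Gaussians.

\subsection{Assumptions and Main Result}

Define $\tilde\cK_\sigma(x,t)=\int\cK_\sigma(x,u)\cK_\sigma(t,u)\,d\rho_X(u)$. We use the two assumptions of the original theorem.

\begin{assumption}\label{as:bound}
There is $M\ge1$ such that $|y|\le M$ and $|f_\rho|\le M$.
\end{assumption}

\begin{assumption}\label{as:D}
There are $0<\beta\le1$ and $c_\beta\ge1$ such that, for all $\gamma>0$,
\[
\inf_{\sigma\in\Omega}\ \inf_{f\in\cH_{\tilde\cK_\sigma}}
\Bigl\{\|f-f_\rho\|_\rho^2+\gamma\|f\|_{\cH_{\tilde\cK_\sigma}}\Bigr\}\le c_\beta\gamma^\beta .
\]
\end{assumption}

The proof also applies if the last norm is squared, as is customary. It does not use Sobolev regularity. Put $A_N=\exp(e^{\sqrt N})$.

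\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bound} and~\ref{as:D} hold, and let $\lambda=cN^{-\tau}$ with $c>0$ and $0<\tau<1/2$. For all $N\ge1$ and $\delta\in(0,1)$, with confidence at least $1-\delta$, the inequality
\begin{equation}\label{eq:main}
\|\pi_M(\fz)-f_\rho\|_\rho^2+\lambda\cR_0(\fz)
\le C\Bigl(\lambda\log^d(2N)+N^{-\beta/2}\log\frac2\delta\Bigr)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for every $\fz$, if $\rho_X$ is not singular with respect to Lebesgue measure;
\item[(b)] for every $\fz$ with $\sum_{\sigma\in\Theta}\|f_\sigma\|_{\cH_\sigma}\le A_N$, if $\rho_X$ is arbitrary.
\end{enumerate}
\end{theorem}

Case (a) asks only that $\rho_X$ have a nonzero absolutely continuous part. The condition in (b) holds whenever $\sum|\alpha_{\sigma,i}|\le A_N$. The original choice of $\lambda$ gives the following.

\begin{corollary}\label{cor:source}
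Let Assumptions~\ref{as:bound} and~\ref{as:D} hold, let $0<\xi<\beta/4$, and set
\[
\tilde\tau=\frac{\beta}{2(1+\xi)(\xi+\beta-\xi\beta)},\qquad
\lambda=\Bigl(\frac{\xi}{\kappa^2}\Bigr)^{\frac{1-\xi}{1+\xi}}N^{-\tilde\tau}.
\]
In cases (a) and (b), with confidence at least $1-\delta$,
\[
\|\pi_M(\fz)-f_\rho\|_\rho\le C\log^{1/2}\Bigl(\frac2\delta\Bigr)N^{-(\frac\beta4-\xi)},
\qquad
\cR_0(\fz)\le C\log\Bigl(\frac2\delta\Bigr)N^{\tilde\tau-2(\frac\beta4-\xi)}.
\]
\end{corollary}

The theorem in Section~4.1 of \citet{he2024} has the same power of $N$ in the first bound, and the larger power $N^{\tilde\tau-(\beta/4-\xi)}$ in the second. Its confidence factors are
\[
\log^2\tfrac{36}\delta\,\bigl(\log\tfrac{72}\delta+\log(J+1)\bigr)^{2J}
\quad\text{and}\quad
(\log J)^3\bigl(\log\tfrac{24}\delta+\log(J+1)\bigr)^{2J},
\]
with a constant $J\ge\beta/((1-\beta)\xi^2+\xi)>2$. They exceed ours, so both of its conclusions follow in cases (a) and (b).

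\subsection{Framework of Convergence Analysis}

Define the sample error and the penalized empirical excess error by
\[
\cS(f)=\|\pi_M(f)-f_\rho\|_\rho^2-2\{\cE_\vz(f)-\cE_\vz(f_\rho)\},
\qquad
\cA(f)=\cE_\vz(f)-\cE_\vz(f_\rho)+\lambda\cR_0(f).
\]
Every admissible $g$ satisfies $\cA(\fz)\le\cA(g)+\lambda$. This gives the error decomposition
\begin{equation}\label{eq:decomp}
\|\pi_M(\fz)-f_\rho\|_\rho^2+2\lambda\cR_0(\fz)\le\cS(\fz)+2\cA(g)+2\lambda .
\end{equation}

We first construct $g$. Fix a ball $\cB=\{x:\|x\|\le r\}\supset\cX$ with $r>0$, and let $b$ be the supremum of $\|\sigma\odot x\|$ over $\sigma\in\Omega$ and $x\in\cB$. We use the feature map
\begin{equation}\label{eq:feature}
\Phi_\sigma(x)=\Bigl(e^{-u^\top u}\sqrt{2^{|\nu|}/\nu!}\;u^\nu\Bigr)_{\nu\in\mathbb N_0^d}\in\ell^2,
\qquad u=\sigma\odot x .
\end{equation}
The exponential series shows that $\cK_\sigma(x,t)=\Phi_\sigma(x)^\top\Phi_\sigma(t)$. In particular, $\|\Phi_\sigma(x)\|=1$ for real $x$.

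\begin{lemma}\label{lem:competitor}
With confidence at least $1-\delta$, there is an admissible $g$ with a single bandwidth such that
\[
\cA(g)\le C\Bigl(\lambda\log^d(2N)+N^{-\beta/2}\log\frac2\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Assumption~\ref{as:D} with $\gamma=N^{-1/2}$ gives nonrandom $\sigma$ and $h$ with
\[
\|h-f_\rho\|_\rho^2\le2c_\beta N^{-\beta/2},\qquad
\|h\|_{\cH_{\tilde\cK_\sigma}}\le H:=2c_\beta N^{(1-\beta)/2}.
\]
The map $x\mapsto\cK_\sigma(x,\cdot)\in L^2(\rho_X)$ is a feature map for $\tilde\cK_\sigma$. Hence $h=\int\cK_\sigma(\cdot,t)a(t)\,d\rho_X(t)$ for some $a$ with $\|a\|_\rho\le H$. Writing $\Phi=\Phi_\sigma$ and $w=\int a\,\Phi\,d\rho_X$, we have $h=w^\top\Phi$, $\|w\|\le H$ and $|h|\le H$.

Let $P$ be the projection of $\ell^2$ onto the coordinates with $|\nu|<n$. Its rank is at most $n^d$, and for $x\in\cX$,
\[
\|\Phi(x)-P\Phi(x)\|^2=e^{-2\|u\|^2}\sum_{l\ge n}\frac{(2\|u\|^2)^l}{l!}\le4^{-n}e^{6b^2}.
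\]
Among the vectors $P\Phi(x_i)$, choose a basis $\{P\Phi(x_j)\}_{j\in I}$ of their span with maximal volume. By Cramer's rule, each $P\Phi(x_i)$ has coefficients in $[-1,1]$ in this basis. Using the same coefficients for the vectors $\Phi(x_j)$, we get
\[
\operatorname{dist}(\Phi(x_i),V)\le(n^d+1)2^{-n}e^{3b^2},
\qquad V=\operatorname{span}\{\Phi(x_j):j\in I\}.
\]
Choose $n\le C\log(2N)$ so that this bound is at most $1/(NH)$. Let $w_V$ be the orthogonal projection of $w$ onto $V$. Then $g=w_V^\top\Phi$ is admissible and $\cR_0(g)\le n^d$. Since $w-w_V$ is orthogonal to $V$ and has norm at most $H$, we have $|g(x_i)-h(x_i)|\le1/N$ for all $i$. Thus
\[
\cE_\vz(g)\le\cE_\vz(h)+(2H+2M+1)/N\le\cE_\vz(h)+CN^{-1/2}.
\]

Finally, let $Z=(h(x)-y)^2-(f_\rho(x)-y)^2$ and $B=H+3M$. Then $\mathbb EZ=\|h-f_\rho\|_\rho^2$, $|Z|\le B^2$ and $\mathbb EZ^2\le B^2\,\mathbb EZ$. By Bernstein's inequality, with confidence at least $1-\delta$,
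\[
\cE_\vz(h)-\cE_\vz(f_\rho)\le2\,\mathbb EZ+\frac{2B^2}{N}\log\frac1\delta\le CN^{-\beta/2}\log\frac2\delta .
\]
Adding the estimates proves the lemma.
\end{proof}

\subsection{Sample Error Estimation via Sign Patterns}

Let $\cG_k$ be the set of all sums $\sum_{j=1}^k\alpha_j\cK_{\theta_j}(\cdot,t_j)$ with $\alpha_j\in\R$, $\theta_j\in\Omega$ and $t_j\in\cX$. It does not depend on the sample. Its elements extend to entire functions, and we define
\[
\|f\|_*=\sup\{|f(\zeta x)|:x\in\cB,\ \zeta\in\mathbb C,\ |\zeta|\le2\},
\qquad
\cW_k=\{f\in\cG_k:\|f\|_*\le NA_N\}.
\]

We quote two classical results. The first is Warren's bound \citep{warren1968}, in the form given by \citet{goldberg1995}: $Q$ real polynomials of degree at most $D\ge1$ in $p$ variables take at most $(8eDQ)^p$ sign vectors in $\{-1,0,1\}^Q$. (They state $(8eDQ/p)^p$ for $Q\ge p$. For $Q<p$ the trivial bound $3^Q$ suffices.)

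The second is Theorem~11.4 of \citet{gyorfi2002}, with their $\epsilon=1/2$ and both additive parameters equal to $u>0$. Under Assumption~\ref{as:bound}, a class $\mathcal F$ of functions with values in $[-M,M]$ satisfies
\begin{equation}\label{eq:lbw}
\mathbb P\{\exists f\in\mathcal F:\cS(f)\ge2u\}
\le14\,\mathcal N_1\Bigl(\frac{u}{40M},\mathcal F\Bigr)\exp\Bigl(-\frac{uN}{2568M^4}\Bigr).
\end{equation}
Here $\mathcal N_1(\epsilon,\mathcal F)$ is the supremum, over $x_1,\dots,x_N\in\cX$, of the $\epsilon$-covering number of $\mathcal F$ for the distance $\frac1N\sum_i|f(x_i)-g(x_i)|$.

\begin{lemma}\label{lem:sample}
Let $\rho$ be any distribution satisfying Assumption~\ref{as:bound}. With confidence at least $1-\delta$, for all $k\ge1$ and all $f\in\cW_k$,
\[
\cS(f)\le C\Bigl(\frac{k}{\sqrt N}+\frac1N\log\frac2\delta\Bigr).
\]
\end{lemma}

\begin{proof}
Expanding the squares in the exponents, we can write each $f\in\cW_k$ as
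\[
f(\zeta x)=\sum_{j=1}^ka_j\exp\bigl\{\zeta\,v_j^\top x+\zeta^2\,w_j^\top(x\odot x)\bigr\}
=\sum_{n\ge0}f_n(x)\zeta^n ,
\]
with $a_j\in\R$ and $v_j,w_j\in\R^d$. For fixed $x$, the coefficient $f_n(x)$ is a polynomial of degree at most $n+1$ in these $(2d+1)k$ parameters. Cauchy's estimate gives $|f_n|\le2^{-n}NA_N$ on $\cX$. With $m=\lceil\log_2(N^2A_N)\rceil$, the truncation $Tf=\sum_{n\le m}f_n$ therefore satisfies $|f-Tf|\le1/N$ on $\cX$. Note that $\log(m+1)\le C\sqrt N$.

Fix $x_1,\dots,x_N\in\cX$, and consider the following polynomials in the parameters:
\[
Tf(x_i)-l/N,\qquad 1\le i\le N,\quad l\in\mathbb Z,\quad|l|\le\lceil MN\rceil .
\]
There are at most $CN^2$ of them, of degree at most $m+1$. By Warren's bound they take at most $\exp(Ck\sqrt N)$ sign vectors. If $f,g\in\cW_k$ have the same sign vector, then $\pi_M(Tf)$ and $\pi_M(Tg)$ differ by at most $1/N$ at each $x_i$. Hence $\pi_M(f)$ and $\pi_M(g)$ differ by at most $3/N$ there, and
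\[
\mathcal N_1\bigl(4/N,\pi_M(\cW_k)\bigr)\le\exp(Ck\sqrt N).
\]

Apply \eqref{eq:lbw} to $\pi_M(\cW_k)$ with $u=C'(kN^{-1/2}+N^{-1}\log(2/\delta))$. For a large enough constant $C'$, we have $u/(40M)\ge4/N$ and the probability is at most $2^{-k}\delta$. Now sum over $k$, and use $\cS(f)\le\cS(\pi_M(f))$, which holds because $|y_i|\le M$.
\end{proof}

\subsection{Bounding $\|\fz\|_*$ by a Remez-type Inequality}

This subsection is needed only for case (a). We show that a sum of Gaussians is controlled by its values on any set of positive volume, whatever its coefficients are. Since $A_N$ is so large, a crude constant is enough. We write $|E|$ for Lebesgue measure.

\begin{lemma}\label{lem:remez}
For each $v>0$ there is $C_v$ such that, for all $k\ge1$, $f\in\cG_k$ and Borel sets $E\subset\cB$ with $|E|\ge v$,
\[
\|f\|_*\le\exp(C_v4^k)\sup_E|f| .
\]
\end{lemma}

\begin{proof}
For $x,x'\in\cB$, the restriction of $f$ to a line has the form
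\[
\varphi(\zeta)=f(x+\zeta x')=\sum_{j=1}^k\alpha_je^{q_j(\zeta)}.
\]
The $q_j$ are real polynomials of degree at most two, with $|q_j|\le16b^2$ on the disc $\Delta=\{|\zeta|\le2\}$. So $|e^{q_j(\zeta)-q_j(\zeta')}|\le\Lambda:=e^{32b^2}$ for $\zeta,\zeta'\in\Delta$.

Define $L_j\psi=e^{q_j}(e^{-q_j}\psi)'$. For a polynomial $p$,
\[
L_j(pe^{q_l})=\bigl(p'+(q_l'-q_j')p\bigr)e^{q_l}.
\]
Thus $L_j$ raises the degree of $p$ by at most one, and it differentiates $p$ when $l=j$. It follows that
\begin{equation}\label{eq:ode}
L_k^{2^{k-1}}\cdots L_2^{2}L_1\varphi=0 .
\end{equation}
Indeed, all degrees are at most $2^{j-1}-1$ when $L_j^{2^{j-1}}$ is reached, so this block removes the $j$th term.

\emph{Claim.} Let $\psi$ be entire, real on $\R$, and annihilated by a product of $n$ of the operators $L_j$. Suppose $|\psi|\le\eta$ at $2^n$ points of $[-2,2]$ with mutual distances at least $\epsilon\in(0,1]$. Then $|\psi|\le(9\Lambda^2/\epsilon)^n\eta$ on $\Delta$.

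We use induction on $n$. For $n=0$ the hypothesis means $\psi=0$. For $n\ge1$, let $L_j$ be the operator applied first. Sort the points and split them into consecutive pairs. The mean value theorem for $e^{-q_j}\psi$ gives a point inside each pair where $|L_j\psi|\le2\Lambda\eta/\epsilon$. These $2^{n-1}$ points are again $\epsilon$-separated, so the induction hypothesis applies to $L_j\psi$. If $t$ is one of the original points and $\zeta\in\Delta$, then
\[
|\psi(\zeta)|=\Bigl|e^{q_j(\zeta)-q_j(t)}\psi(t)+\int_t^\zeta e^{q_j(\zeta)-q_j(s)}L_j\psi(s)\,ds\Bigr|
\le\Lambda\eta+4\Lambda\Bigl(\frac{9\Lambda^2}\epsilon\Bigr)^{n-1}\frac{2\Lambda\eta}\epsilon
\le\Bigl(\frac{9\Lambda^2}\epsilon\Bigr)^n\eta .
\]
This proves the claim.

Take $n=2^k-1$. A set $F\subset[-2,2]$ of measure at least $\ell\in(0,1]$ contains $2^n$ points with mutual distances at least $\ell2^{-n-1}$, as one sees by choosing them greedily. The claim and \eqref{eq:ode} give
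\begin{equation}\label{eq:line}
\sup_\Delta|\varphi|\le(9\Lambda^22^{n+1}/\ell)^n\sup_F|\varphi|\le\exp(C_\ell4^k)\sup_F|\varphi| .
\end{equation}

We apply \eqref{eq:line} twice. For any $x\in\cB$, polar coordinates about $x$ give $x'$ with $\|x'\|=r$ such that $F=\{\zeta\in[0,2]:x+\zeta x'\in E\}$ has measure at least some $\ell=\ell(v,r,d)>0$. Evaluating at $\zeta=0$ yields $\sup_\cB|f|\le\exp(C_\ell4^k)\sup_E|f|$. Next take $x=0$, any $x'\in\cB$, and $F=[0,1]$. This yields $\|f\|_*\le\exp(C4^k)\sup_\cB|f|$, and the lemma follows.
\end{proof}

A rescaling lets us use Lemma~\ref{lem:sample} to pass from the sample to a set of positive volume.

\begin{proposition}\label{prop:size}
Let $\rho_X$ be non-singular, $0<\tau<1/2$ and $R\ge1$. There is $N_0$ such that the following holds with confidence at least $1-\delta$, whenever $N\ge N_0$ and $\log(2/\delta)\le\sqrt N$. Every $f\in\cG_k$ with $k\le RN^\tau$ and $\frac1N\sum_if(x_i)^2\le R$ belongs to $\cW_k$.
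\end{proposition}

\begin{proof}
Let $2p_0>0$ be the mass of the absolutely continuous part of $\rho_X$. If $\rho_X(E)\ge1-p_0$, this part gives $E$ mass at least $p_0$. By absolute continuity, $|E|\ge v$ for some $v>0$ depending only on $\rho_X$.

Work on the event of Lemma~\ref{lem:sample} for the distribution of $(x,0)$, whose regression function is zero. Suppose that $f$ satisfies the hypotheses but $\|f\|_*>NA_N$. Then $g=A_Nf/\|f\|_*$ lies in $\cW_k$, and $|g|\le|f|/N$. For $E=\{x\in\cX:|g(x)|\le1\}$ we obtain
\[
1-\rho_X(E)\le\|\pi_M(g)\|_\rho^2\le\frac{2R}{N^2}+C\bigl(RN^{\tau-1/2}+N^{-1/2}\bigr).
\]
For large $N$ this is at most $p_0$, so $|E|\ge v$. Lemma~\ref{lem:remez} then gives
\[
\exp(e^{\sqrt N})=\|g\|_*\le\exp(C_v4^{RN^\tau}),
\]
which is false for large $N$ because $\tau<1/2$.
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
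Write $f=\fz$ and $k=\cR_0(f)+1$, so that $f\in\cG_k$. Comparison with the zero expansion gives
\begin{equation}\label{eq:zero}
\cE_\vz(f)+\lambda\cR_0(f)\le M^2+\lambda\le M^2+c .
\end{equation}
Thus the left side of \eqref{eq:main} never exceeds $5M^2+c$. By enlarging $C$, we may assume that $N$ is larger than any given constant and that $\log(6/\delta)\le\sqrt N$. We work on the events of Lemmas~\ref{lem:competitor} and~\ref{lem:sample} and, in case (a), of Proposition~\ref{prop:size}, each with $\delta/3$ in place of $\delta$.

We first check that $f\in\cW_k$. In case (a), \eqref{eq:zero} gives $k\le RN^\tau$ and $\frac1N\sum_if(x_i)^2\le2\cE_\vz(f)+2M^2\le R$ for a constant $R=R(M,c)$. So Proposition~\ref{prop:size} applies. In case (b), write $f_\sigma=w_\sigma^\top\Phi_\sigma$ with $w_\sigma=\sum_i\alpha_{\sigma,i}\Phi_\sigma(x_i)$, so that $\|w_\sigma\|=\|f_\sigma\|_{\cH_\sigma}$. This formula for $f_\sigma$ remains valid for complex $x$, where \eqref{eq:feature} gives $\|\Phi_\sigma(x)\|\le e^{2\|\sigma\odot x\|^2}$. By the Cauchy--Schwarz inequality, $\|f\|_*\le e^{8b^2}A_N\le NA_N$.

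Since $\tau<1/2$ and $N$ is large, Lemma~\ref{lem:sample} now gives
\[
\cS(f)\le\lambda\bigl(\cR_0(f)+1\bigr)+\frac CN\log\frac6\delta .
\]
Insert this bound and Lemma~\ref{lem:competitor} into \eqref{eq:decomp}, and subtract $\lambda\cR_0(f)$ from both sides. The result is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Since $\beta\le\xi+\beta-\xi\beta\le1$, we have
\[
\frac{\beta-\xi}2\le\frac{\beta}{2(1+\xi)}\le\tilde\tau\le\frac1{2(1+\xi)}<\frac12 .
\]
So Theorem~\ref{thm:main} applies, and the right side of \eqref{eq:main} is at most $C\log(2/\delta)N^{-2(\beta/4-\xi)}$. Taking a square root gives the first bound, and dividing by $\lambda$ gives the second.
\end{proof}

\section{Related Works}\label{sec:related}

\textbf{Analysis of LAB RBF kernels.}
The model, the assumptions and the target statement are due to \citet{he2024}. Their proof relies on the coefficient-regularization estimates of \citet{guo2013} and \citet{shi2019}, and on the Rademacher chaos bound of \citet{ying2010}. None of these is used here.

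Two steps of that proof matter for the comparison. First, the sample error estimate in their Section~4.3 uses $\|\pi_M(f_\sigma)\|_{\cH_\sigma}\le M$. Projection controls only the supremum norm. If $\cX$ is a ball, a projected Gaussian can be constant on an open set without being constant. It is then not analytic, and does not belong to $\cH_\sigma$. Since \eqref{eq:model} does not restrict the coefficients, this step needs a replacement, which Lemma~\ref{lem:sample} and Proposition~\ref{prop:size} provide in cases (a) and (b). Second, their Section~4.5 identifies the $L^2$ error with the excess risk, which is its square. Corollary~\ref{cor:source} proves the rate as printed, for the norm itself.

\textbf{Complexity regularization and sign patterns.}
Choosing a penalty that dominates the sample error is the classical method of complexity regularization. See \citet{krzyzak1996} for RBF networks and \citet{gyorfi2002} for a general account. Inequality \eqref{eq:lbw} goes back to \citet{lee1996}. Counting sign patterns is a standard way to bound capacity \citep{goldberg1995}, and reducing a nonlinear family to polynomials before counting is familiar from approximation theory \citep{maiorov1999}. For unrestricted sums of $k$ Gaussians in fixed dimension, the method of \citet{karpinski1997} gives pseudo-dimension $O(k^4)$. That is too large here, because \eqref{eq:zero} allows $k$ to be nearly $\sqrt N$.

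\textbf{Low-rank approximation of Gaussian kernels.}
The expansion \eqref{eq:feature} is well known \citep{steinwart2006}. The polylogarithmic capacity of balls in a Gaussian RKHS is studied by \citet{zhou2002} and \citet{belkin2018}, and \citet{burt2019} use polylogarithmically many inducing points for Gaussian process regression. Lemma~\ref{lem:competitor} combines this phenomenon with the maximal-volume principle \citep{goreinov2001}.

\textbf{Remez-type inequalities.}
Much sharper inequalities than Lemma~\ref{lem:remez} are known for exponential sums \citep{nazarov1993,friedland2026} and for shifted Gaussians of one width \citep{erdelyi2009}. We need different widths, but only a crude constant. Removing terms by blocks of derivatives of doubling length is a device from fewnomial theory \citep{li2003}, and the reduction to lines follows \citet{brudnyi1973}. The rescaling in Proposition~\ref{prop:size} is the usual argument for star-shaped classes, as in \citet{mendelson2015}.

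\section{Conclusion}\label{sec:conclusion}

The learning rate and the sparsity bound for the $\ell_0$-related model both follow from the decomposition \eqref{eq:decomp}. A competitor with one bandwidth and polylogarithmically many centers controls the approximation error, and each further center costs more in penalty than it adds in sample error. For non-singular input distributions, no restriction on the coefficients is needed. The case of a singular distribution together with an estimator of total component norm above $\exp(e^{\sqrt N})$ is left open.

\end{document}
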